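# Decision makers who respect Shannon's comparison of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-garbling a channel may increase the expected utility of a decision maker. We determine all utility matrices for which it never does. Their value functions are those of bets on one input letter and against another. The order on which these decision makers agree is characterized by garblings of the upper and lower envelopes of a channel. The classification is stable, with a constant independent of all alphabet sizes. Consequently, the largest gain from coding with non-signalling assistance is at most 11 times the largest gain from plain coding. The latter is NP-hard to compute, but a linear program approximates it within the factor 11.

## 1 Introduction

Garbling the output of a channel never helps a decision maker, but garbling its input may. To make this precise, let $C\in\mathbb R^{m\times n}$ be a channel, i.e. a column stochastic matrix, with $n\ge2$ input letters and rows $c_1,\dots,c_m$. We fix an input distribution $\Pi=\mathrm{diag}(\pi_1,\dots,\pi_n)$ with all $\pi_i>0$. A decision maker with $k$ actions has a utility matrix $U\in\mathbb R^{n\times k}$ and chooses a stochastic matrix $A\in\mathbb R^{k\times m}$ as a strategy. The maximal expected utility is
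$$
V_U(C)=\max_A\operatorname{tr}(UAC\Pi)=\sum_{y=1}^m h_U(c_y),\qquad h_U(x)=\max_{1\le s\le k}(x\Pi U)_s .
$$
We call $h_U$, defined on row vectors $x\in\mathbb R^n_+$, the value function of $U$. The value functions are exactly the maxima of finitely many linear forms. In particular, they are convex and positively homogeneous. We write $V_h$ if only the value function $h$ is specified. Unless stated otherwise, $n$ is fixed, while $m$ and $k$ are arbitrary.

**Blackwell's Theorem** (Blackwell, 1953). *The inequality $V_U(C)\ge V_U(\bar C)$ holds for all $U$ if and only if $\bar C=MC$ with a stochastic matrix $M$.*

Shannon's comparison also admits a code in front of the channel.

**Definition 1 (Shannon-orders, Shannon (1958)).** We write $C\trianglerighteq_S\bar C$ if $\bar C=MCN$ with stochastic matrices $M$ and $N$. We write $C\trianglerighteq_{cS}\bar C$ if $\bar C$ is a convex combination of such products. These relations are the Shannon-order and the convexified Shannon-order.

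Nasser (2017) and Lämmel and Shikhman (2019) characterized $\trianglerighteq_{cS}$ by decision makers who choose the code themselves. A decision maker who cannot do so may strictly prefer $CN$ to $C$ (Rauh et al., 2017). This suggests admitting only some utility matrices.

**Definition 2 (Reduced Blackwell-usefulness, Lämmel and Shikhman (2019)).** For a set $\mathcal U$ of utility matrices, $C\succcurlyeq_B^{\mathcal U}\bar C$ means that $V_U(C)\ge V_U(\bar C)$ for all $U\in\mathcal U$.

Lämmel and Shikhman work with $k=m$. They prove that no relation $\succcurlyeq_B^{\mathcal U}$ coincides with $\trianglerighteq_S$ if $n=2^{m-2}+1$. For uniform $\Pi$, they show that two families do respect the Shannon-order: *indifferent* matrices, which have identical columns, and *exact* matrices, which are positive multiples of permutation matrices. They also show that two natural enlargements of the exact family fail. We ask which decision makers respect the Shannon-order, exactly or approximately.

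**Definition 3 (Gain from coding).** The gain from coding of a utility matrix $U$ is
$$
\Gamma(U)=\sup\{V_U(\bar C)-V_U(C)\mid C\trianglerighteq_S\bar C\}.
$$
We call $U$ Shannon-monotone if $\Gamma(U)=0$.

In Section 2 we find all Shannon-monotone utility matrices (Theorem 1). Section 3 proves an analogue of Blackwell's Theorem for them (Theorem 2). It also settles, for all $m,n\ge 2$, whether reduced Blackwell-usefulness can characterize either Shannon-order. The main result of Section 4 is Theorem 3: up to absolute constants, $\Gamma(U)$ is the distance from $U$ to the Shannon-monotone utilities. Theorem 4 draws the computational consequences.

## 2 Betting utilities and Shannon-order

Let $\mathbf 1$ be the row vector of ones, $\mathbf 1_I$ the indicator vector of a set $I$, and $e_i=\mathbf 1_{\{i\}}$. For a map $f$ of the input alphabet into itself, put $x\circ f=(x_{f(1)},\dots,x_{f(n)})$. The channel $C\circ f$ with rows $c_y\circ f$ is a deterministic pre-garbling of $C$. Every $CN$ is a convex combination of such channels. Convexity of $V_U$ and Blackwell's Theorem give
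$$
C\trianglerighteq_{cS}\bar C\quad\Rightarrow\quad V_U(\bar C)\le\max_f V_U(C\circ f). \tag{1}
$$

**Definition 4 (Betting utility).** We call $U$ a betting utility if there are a linear form $\ell$ and a finite nonempty set $S\subset\mathbb R^2_+$ with
$$
h_U(x)=\ell(x)+g(\max x,\min x),\qquad g(a,b)=\max_{(\alpha,\beta)\in S}(\alpha a-\beta b). \tag{2}
$$

**Remark 1 (Interpretation of betting utility).** The decision maker selects stakes $(\alpha,\beta)\in S$ and two letters $i,j$. He or she wins $\alpha/\pi_i$ if the input is $i$, and loses $\beta/\pi_j$ if it is $j$. The form $\ell$ adds the same constant $\ell(\mathbf 1)$ to the value of every channel. □

**Theorem 1.** *The following are equivalent for a utility matrix $U$:*

*(i) $U$ is Shannon-monotone;*

*(ii) $V_U(CN)\le V_U(C)$ for all channels $C\in\mathbb R^{2\times n}$ and all stochastic $N\in\mathbb R^{n\times n}$;*

*(iii) $U$ is a betting utility.*

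Since zero rows can be appended to a channel, the same class results for every fixed $m\ge2$.

Dependence on the maximum and minimum alone is familiar from decisions under complete ignorance. There it follows from invariance under permuting and duplicating states (Milnor, 1954; Arrow and Hurwicz, 1972). Here, such invariance is available only for a sum over the outputs, and we have to transfer it to a single summand.

**Proof:** If (iii) holds, then $g$ is nondecreasing in $a$ and nonincreasing in $b$. Hence $V_U(C\circ f)\le V_U(C)$, and (1) gives (i). Clearly, (i) implies (ii).

Assume (ii). Put $h=h_U$ and
$$
F(x)=h(x)+h(\mathbf 1-x),\qquad x\in[0,1]^n .
$$
If all entries of $x'$ lie between $\min x$ and $\max x$, then $x'=xN$ with a stochastic $N$, so $F(x')\le F(x)$. Thus, $F(x)$ depends only on $\max x$ and $\min x$.

We will find a linear form $\ell$ such that $h_0=h-\ell$ can be written as $g(\max x,\min x)$, where $g$ is nondecreasing in $a$ and nonincreasing in $b$ for $a>b$. This suffices. Indeed, $g(a,b)=h_0(a,b,\dots,b)$ is a maximum of finitely many linear forms on the cone $a\ge b\ge0$. Only the forms that agree with $g$ on a nonempty open set are needed. By monotonicity, they have the signs required in (2).

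*Case 1: $n\ge3$.* For $i\ne j$ and $1\ge a>b\ge0$, consider the box
$$
Q_{ij}(a,b)=\{x\in[b,a]^n\mid x_i=a,\ x_j=b\}.
$$
On this box $F$ is constant. Both of its summands are convex, so both are affine there. For $l\notin\{i,j\}$, let $\sigma_l^{ij}$ be the slope of $h$ on the box in direction $e_l$. As a difference quotient, it is continuous in $(a,b)$. It is also one of the finitely many entries of $\Pi U$. Hence, it does not depend on $(a,b)$.

Since $\mathbf 1-Q_{ij}(a,b)=Q_{ji}(1-b,1-a)$, the constancy of $F$ gives $\sigma_l^{ij}=\sigma_l^{ji}$. If $i,i',j,l$ are distinct, then $Q_{ij}(a,b)\cap Q_{i'j}(a,b)$ contains a segment in direction $e_l$, so $\sigma_l^{ij}=\sigma_l^{i'j}$. By these two rules, $\sigma_l^{ij}=\sigma_l$ depends only on $l$.

Put $\ell(x)=\sum_l\sigma_lx_l$. Then $h_0$ is constant on every box. For fixed $(a,b)$, two boxes intersect if their index pairs differ in one position. As $n\ge3$, such changes connect all ordered pairs of distinct indices. Therefore, $h_0(x)=g(\max x,\min x)$ on $[0,1]^n$, and by homogeneity on $\mathbb R^n_+$.

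For $a>b$, the convex function $t\mapsto h_0(a,t,b,\dots,b)$ is constant on $[b,a]$, and thus minimal there. It equals $g(t,b)$ for $t\ge a$ and $g(a,t)$ for $t\le b$. This proves the monotonicity of $g$.

*Case 2: $n=2$.* Put $d(x)=h(x_1,x_2)-h(x_2,x_1)$. The symmetry of $F$ and homogeneity give $d(x)+d(T\mathbf 1-x)=0$ for all $T\ge\max x$. Comparing this with the same identity for $x+s\mathbf 1$ and $T+s$, we obtain $d(x+s\mathbf 1)=d(x)$ for $s\ge0$. Hence, $d(x)=d(1,0)(x_1-x_2)$ is linear. The function
$$
h_0(x)=h(x)-\tfrac12d(x)-\tfrac12h(\mathbf 1)(x_1+x_2)
$$
is symmetric, convex and zero on the diagonal. It is therefore nonnegative. By convexity, it does not decrease if one coordinate moves away from the other. □

With few actions, hardly any bets are available.

**Corollary 1 (Few actions).** *Let $k<n(n-1)$. Then $U\in\mathbb R^{n\times k}$ is Shannon-monotone if and only if*
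$$
h_U(x)=\ell(x)+\alpha\max x\qquad\text{or}\qquad h_U(x)=\ell(x)-\beta\min x
$$
*with a linear form $\ell$ and $\alpha,\beta\ge0$.*

**Proof:** Keep in $S$ only the pairs whose form agrees with $g$ on a nonempty open set. If one of them has $\alpha,\beta>0$, then $h_U-\ell$ has the $n(n-1)$ distinct gradients $\alpha e_i-\beta e_j$, $i\neq j$. Each requires its own action, which is impossible. The remaining forms $\alpha a$ and $-\beta b$ are totally ordered on $a\ge b\ge0$, so one of them equals $g$. The converse is part of Theorem 1. □

For uniform $\Pi$ and $k=n\ge3$, a Shannon-monotone matrix thus either has a dominant column, or is an indifferent matrix plus or minus an exact one. In this sense, a change of sign is the only possible extension of Proposition 1 of Lämmel and Shikhman (2019).

## 3 Envelope-order

We now describe the comparison on which all Shannon-monotone decision makers agree. The envelopes of a channel $C$ are the column vectors $a,b$ with entries $a_y=\max c_y$ and $b_y=\min c_y$. Those of $\bar C$ are denoted by $\bar a,\bar b$.

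**Definition 5 (Envelope-order).** We write $C\trianglerighteq_E\bar C$ if there is a stochastic matrix $M$ with
$$
\bar a\le Ma,\qquad\bar b\ge Mb .
$$

With substochastic $M$, this would be relative submajorization of the pairs $(a,b)$ and $(\bar a,\bar b)$. The equivalence of (ii) and (iii) below is a variant of Theorem 1 of Renes (2016) on that relation.

**Theorem 2.** *The following are equivalent for channels $C,\bar C$ with the same input alphabet:*

*(i) $V_U(C)\ge V_U(\bar C)$ for all Shannon-monotone $U$;*

*(ii) $C\trianglerighteq_E\bar C$;*

*(iii) $\sum_ya_y\ge\sum_z\bar a_z$, $\ \sum_yb_y\le\sum_z\bar b_z$, and $\sum_y(a_y-tb_y)_+\ge\sum_z(\bar a_z-t\bar b_z)_+$ for all $t\ge1$.*

The first sum in (iii) is the exponential of maximal leakage (Issa et al., 2020), and the second is the Doeblin coefficient. Both are known to be monotone under pre- and post-garbling (see Makur and Singh, 2024).

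**Proof:** By Theorem 1, condition (i) concerns exactly the betting utilities.

*Step 1: (ii) ⇒ (i).* The function $g$ in (2) is monotone and sublinear. Hence,
$$
\sum_zg(\bar a_z,\bar b_z)\le\sum_zg\big((Ma)_z,(Mb)_z\big)\le\sum_yg(a_y,b_y).
$$

*Step 2: (i) ⇒ (ii).* The pairs $(p,q)$ with $p\le Ma$ and $q\ge Mb$ for some stochastic $M$ form a polyhedron. If it does not contain $(\bar a,\bar b)$, separation yields coefficients $\alpha_z,\beta_z$, necessarily nonnegative, with
$$
\sum_z(\alpha_z\bar a_z-\beta_z\bar b_z)>\max_M\sum_{z,y}M_{zy}(\alpha_za_y-\beta_zb_y)=\sum_y\max_z(\alpha_za_y-\beta_zb_y).
$$
The decision maker with the stakes $(\alpha_z,\beta_z)$ then strictly prefers $\bar C$.

*Step 3: (i) ⇔ (iii).* Every inequality in (iii) is an instance of (i). Conversely, let $g$ be as in (2). The function $g(1,r)$ is convex and piecewise linear on $[0,1]$. Near $r=1$ it equals $\alpha-\beta r$ for some $(\alpha,\beta)\in S$. Adding one term for each kink, and using homogeneity, we get
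$$
g(a,b)=\alpha a-\beta b+\sum_j\gamma_j(a-t_jb)_+
$$
with $\gamma_j>0$ and $t_j>1$. Thus, (iii) implies (i). □

**Remark 2 (Assisted coding).** Let sender and receiver share a non-signalling box $P(j,z\mid i,y)$, as in Cubitt et al. (2011). The sender enters $i$ and obtains the channel input $j$. The receiver enters the channel output $y$ and obtains $z$. The resulting channel is
$$
\bar c_{zi}=\sum_{j,y}c_{yj}\,P(j,z\mid i,y).
$$
The marginal $M_{zy}=\sum_jP(j,z\mid i,y)$ does not depend on $i$. Hence $(Mb)_z\le\bar c_{zi}\le(Ma)_z$, i.e. $C\trianglerighteq_E\bar C$. This covers both Shannon-orders, as well as coding assisted by entanglement. □

**Corollary 2 (All alphabet sizes).** *Consider channels in $\mathbb R^{m\times n}$, $m,n\ge2$, and sets $\mathcal U$ of utility matrices with any numbers of actions.*

*(i) No relation $\succcurlyeq_B^{\mathcal U}$ coincides with $\trianglerighteq_S$.*

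*(ii) Some relation $\succcurlyeq_B^{\mathcal U}$ coincides with $\trianglerighteq_{cS}$ if and only if $m=2$.*

**Proof:** A set $\mathcal U$ which characterizes either order consists of betting utilities by Theorem 1. By Theorem 2 and Remark 2, such a set exists if and only if $\trianglerighteq_E$ implies the order in question. Appending zero rows and repeating columns can be done and undone by stochastic matrices. Hence, counterexamples carry over to all larger sizes.

*Step 1: the Shannon-order.* Up to relabelling, Example 3 of Lämmel and Shikhman (2019) uses
$$
C=\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix},\qquad\bar C=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.
$$
With the transposition matrix $P$ we have $\bar C=\frac12(C+PCP)$, so $C\trianglerighteq_E\bar C$. Both determinants equal $1/2$. Thus, $\bar C=MCN$ would force $M$ and $N$ to be permutation matrices. This is impossible, since $\bar C$ has no zero entry.

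*Step 2: the convexified order for $m\ge3$.* The matrices
$$
C=\begin{pmatrix}3/4&1/4\\0&1/4\\1/4&1/2\end{pmatrix},\quad
\bar C=\begin{pmatrix}5/8&1/8\\3/8&7/8\\0&0\end{pmatrix},\quad
M=\begin{pmatrix}1/2&1&0\\1/2&0&1\\0&0&0\end{pmatrix}
$$
satisfy $\bar a=Ma$ and $\bar b=Mb$. For $h(x)=(x_1-2x_2)_+$ we have $V_h(\bar C)=3/8$ and $\max_fV_h(C\circ f)=1/4$. By (1), $C\trianglerighteq_{cS}\bar C$ fails.

*Step 3: the convexified order for $m=2$.* All columns of such a channel are convex combinations of two of them, so we may assume $n=2$. After ordering the columns, we identify the channel whose first row is $(q+d,q)$, $d\ge0$, with the point $(q,d)$.

Let $C=(q,d)$ have the smallest entry $c$. Its convexified Shannon-garblings include the trapezoid with vertices $(0,0)$, $(1,0)$, $(c,d)$ and $(1-d-c,d)$. Let $C\trianglerighteq_E\bar C=(\bar q,\bar d)$. Since $\sum_ya_y=1+d$, we have $\bar d\le d$, which settles the case $d=0$. If $d>0$, put $\theta=\bar d/d$. The betting value $\sum_y\big(ca_y-(c+d)b_y\big)_+$ vanishes at $C$, and hence at $\bar C$. This means $\theta c\le\bar q\le1-\bar d-\theta c$, so $\bar C$ lies in the trapezoid. □

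## 4 Gain from coding

We turn to decision makers for whom coding is only almost useless. In analogy to Definition 3, put
$$
\Gamma_E(U)=\sup\{V_U(\bar C)-V_U(C)\mid C\trianglerighteq_E\bar C\}.
$$
We write $\mu(x)$ for the arithmetic mean of the entries of $x$, and $t^{[j]}$ for $j$ consecutive entries equal to $t$. Every channel satisfies $\sum_y\mu(c_y)=1$. Errors proportional to $\mu$ therefore add up to a quantity independent of $m$ and $n$. The next lemma provides errors of this kind.

**Lemma 1.** *Let $n\ge3$ and $\varepsilon\ge0$. Let $\varphi$ be a permutation invariant value function whose gain from coding is at most $\varepsilon$. Put $v_j=\varphi(1^{[j]},0^{[n-j]})$, and assume $v_1=v_{n-1}$. Then, for $x\in\mathbb R^n_+$ and $x'\in[\min x,\max x]^n$,*
$$
\varphi(x')\le\varphi(x)+\tfrac92\,\varepsilon\,\big(\mu(x)+\mu(x')\big). \tag{3}
$$

**Proof:** By homogeneity, all nonnegative rows $x^1,\dots,x^r$ and all maps $f$ satisfy
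$$
\sum_lx^l=T\mathbf 1\quad\Rightarrow\quad\sum_l\varphi(x^l\circ f)\le\sum_l\varphi(x^l)+T\varepsilon. \tag{4}
$$
Moreover, replacing some entries of a vector by their mean does not increase $\varphi$, by convexity and permutation invariance. We call this averaging.

We may assume $x_1=a=\max x$ and $x_n=b=\min x$. Put $G(a,b)=\varphi(a,b^{[n-1]})$. Since $\varphi-\frac92\varepsilon\mu$ is convex, it suffices to prove (3) for the vertices $x'=(a^{[j]},b^{[n-j]})$, $0\le j\le n$.

*Step 1: indicator vectors.* We claim that, for $1\le j\le n-1$,
$$
|v_j-v_1|\le\varepsilon,\qquad 2v_1-v_j-v_{n-j}\le\varepsilon. \tag{5}
$$
For the second inequality, apply (4) to $(1^{[j]},0^{[n-j]})$ and $(0^{[j]},1^{[n-j]})$, with $f(1)=1$ and $f(i)=n$ otherwise.

For the first, put $\psi(\lambda)=\varphi(1,0,\lambda^{[n-2]})$. We have $\psi(0)=\psi(1)=v_1$, so $\psi\le v_1$ on $[0,1]$. Let $1\le l\le n-1$ and $\lambda=(l-1)/(n-2)$. Averaging gives $\psi(\lambda)\le v_l$. Apply (4) to $(1,0,\lambda^{[n-2]})$ and $(0,1,(1-\lambda)^{[n-2]})$, where $f$ sends $j$ letters to $1$ and the others to $2$. We obtain
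$$
v_j+v_{n-j}\le\psi(\lambda)+\psi(1-\lambda)+\varepsilon\le v_l+v_1+\varepsilon .
$$
The choice $j=1$ gives $v_1\le v_l+\varepsilon$. The choice $l=n-j$ gives $v_j\le v_1+\varepsilon$.

*Step 2: lowering a block of entries.* Split $\{1,\dots,n-1\}$ into a nonempty set $I$ and a possibly empty set $J$. Let $t\ge b$, and let $w\in\mathbb R^n_+$ equal $t$ on $J$ and $b$ at $n$. Let $w'$ arise from $w$ by lowering the entries on $J$ to $b$. Denote by $\nu$ the mean of $w$ on $I$. We claim that, for $T\ge\max\{\nu,t\}$,
$$
\varphi(w')\le\varphi(w)+T\varepsilon+(t-b)(v_1-v_{n-|I|}). \tag{6}
$$
Take the $|I|$ rows obtained from $w/|I|$ by shifting the entries on $I$ cyclically. Add the rows
$$
(t-b)e_n,\qquad(T-\nu)\mathbf 1_I,\qquad(T-t)\mathbf 1_{J\cup\{n\}} .
$$
The total is $T\mathbf 1$. Let $f$ send $J$ to $n$ and fix the other letters. It turns the shifted rows into permutations of $w'/|I|$, turns $e_n$ into $\mathbf 1_{J\cup\{n\}}$, and leaves the last two rows unchanged. Hence, (4) yields (6).

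*Step 3: from $x$ to $(a,b^{[n-1]})$.* Let $t$ be the mean of $x_2,\dots,x_{n-1}$. Averaging gives $\varphi(a,t^{[n-2]},b)\le\varphi(x)$. Put $p=\lfloor n/2\rfloor$ and $q=n-p$.

We apply (6) twice. First we lower $q-1$ of the entries $t$, with $|I|=p$ and $T=t+(a-t)/p$. Then we lower the other $p-1$, with $|I|=q$ and $T=t+(a-t)/q$. Together with the second inequality in (5), this gives
$$
G(a,b)\le\varphi(x)+\varepsilon\Big(3t-b+\frac n{pq}(a-t)\Big).
$$
For $n\ge3$ we have $\frac n{pq}\le\frac{4n}{n^2-1}\le\frac9{2n}$, and
$$
\frac92\mu(x)=\frac92t+\frac9{2n}(a-t)-\frac9{2n}(t-b)\ge3t+\frac9{2n}(a-t).
$$
Therefore,
$$
G(a,b)\le\varphi(x)+\tfrac92\varepsilon\mu(x). \tag{7}
$$

*Step 4: the vertices with $1\le j\le n-1$.* Put $r=\lfloor(n-1)/j\rfloor$. The rows $b\mathbf 1+(a-b)e_i$, $i=1,\dots,r$, and $(a-b)\mathbf 1_{\{r+1,\dots,n\}}$ sum to $(rb+a-b)\mathbf 1$. Let $f$ send exactly $j$ letters to each of $1,\dots,r$, and the remaining $n-rj\ge1$ letters to $n$. After division by $r$, inequality (4) reads
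$$
\varphi(a^{[j]},b^{[n-j]})\le G(a,b)+\varepsilon b+(a-b)\,\frac{\varepsilon+v_{n-r}-v_{n-rj}}r. \tag{8}
$$
We estimate the fraction by (5) and $(r+1)j\ge n$. For $r=1$, it is at most $2\varepsilon\le4\varepsilon j/n$, because $v_{n-1}=v_1$. For $r\ge2$, it is at most $3\varepsilon/r\le\frac92\varepsilon j/n$. As $\mu(x')=b+(a-b)j/n$, we get $\varphi(x')\le G(a,b)+\frac92\varepsilon\mu(x')$. Now (7) gives (3).

*Step 5: the vertex $a\mathbf 1$.* For $j=n-1$, inequality (8) says $\varphi(a^{[n-1]},b)\le G(a,b)+\varepsilon a$. The rows
$$
(a^{[n-1]},b),\qquad(a-b)(e_1+e_n),\qquad(a-b)(\mathbf 1-e_1)
$$
sum to $(2a-b)\mathbf 1$. Let $f$ send $n$ to $2$ and fix the other letters. The rows become $a\mathbf 1$, $(a-b)e_1$ and $(a-b)(\mathbf 1-e_1)$. By (4) and (5),
$$
\varphi(a\mathbf 1)\le\varphi(a^{[n-1]},b)+(a-b)(v_2-v_1)+(2a-b)\varepsilon\le G(a,b)+4\varepsilon a .
$$
Again, (7) gives (3).

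*Step 6: the vertex $b\mathbf 1$.* Let $s$ be the mean of $x_1,\dots,x_{n-1}$, so that $s\le\frac32\mu(x)$. Averaging and (6) with $I=\{1\}$ and $T=s$ give $G(s,b)\le\varphi(x)+\varepsilon s$.

Next, apply (4) to the rows $b\mathbf 1+(s-b)e_i$, $i=1,\dots,n-2$, together with $(s-b)e_{n-1}$ and $(s-b)e_n$. Let $f$ fix $n-1$ and send all other letters to $n$. Since $v_{n-1}=v_1$, we obtain
$$
\varphi(b\mathbf 1)\le G(s,b)+\varepsilon\Big(b+\frac{s-b}{n-2}\Big)\le\varphi(x)+2\varepsilon s\le\varphi(x)+3\varepsilon\mu(x).
$$
This proves (3) for the last vertex. □

**Theorem 3.** *For every utility matrix $U$ there is a betting utility $W$ such that all channels $C$ satisfy*
$$
|V_U(C)-V_W(C)|\le\tfrac{11}2\,\Gamma(U).
$$
*No betting utility achieves a uniform bound smaller than $\frac12\Gamma(U)$. Moreover,*
$$
\Gamma(U)\le\Gamma_E(U)\le11\,\Gamma(U). \tag{9}
$$

**Proof:** Put $\varepsilon=\Gamma(U)$.

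*Step 1: symmetrization.* Let $\bar h(x)$ be the mean of $h_U(xP)$ over all permutation matrices $P$. Since $C$ and $CP$ are pre-garblings of each other, $|V_{\bar h}-V_U|\le\varepsilon$. Taking the mean of
$$
V_U(CNP)=V_U(CP\cdot P^{-1}NP)\le V_U(CP)+\varepsilon
$$
shows that the gain from coding of $\bar h$ is at most $\varepsilon$.

If $n=2$, every $f$ is a permutation or constant. In the second case $C\circ f$ is a garbling of $C$. Hence, $\bar h$ is Shannon-monotone, and by Theorem 1 we may take $h_W=\bar h$.

*Step 2: construction of $W$ for $n\ge3$.* Choose $\gamma\in\mathbb R$ such that $\varphi=\bar h-\gamma\mu$ satisfies $v_1=v_{n-1}$. This does not change the gain from coding. Define the value function
$$
\omega(x)=\max_f\Big(\varphi(x\circ f)-\tfrac92\varepsilon\mu(x\circ f)\Big).
$$
It satisfies $\omega(x\circ f)\le\omega(x)$ for all $f$. By (1) and Theorem 1, $\omega+\gamma\mu$ is the value function of a betting utility $W$. The choice $f=\mathrm{id}$ and Lemma 1 give
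$$
-\tfrac92\varepsilon\mu(x)\le\omega(x)-\varphi(x)\le\tfrac92\varepsilon\mu(x).
$$
Summing over the rows of a channel, we obtain $|V_W-V_{\bar h}|\le\frac92\varepsilon$. Thus, $|V_W-V_U|\le\frac{11}2\varepsilon$.

*Step 3: the remaining claims.* If any betting utility $W$ satisfies $|V_U-V_W|\le\delta$, then Theorem 2 gives $\Gamma_E(U)\le2\delta$. Remark 2 gives $\Gamma(U)\le\Gamma_E(U)$. □

**Remark 3 (Gain from assisted coding).** By Remark 2 and (9), no non-signalling code improves on uncoded transmission by more than $11\,\Gamma(U)$. This compares suprema over all channels, for an arbitrary utility. It does not compare the two gains on a given channel.

On a given channel, Barman and Fawzi (2018) bound the non-signalling advantage by a constant factor for the particular objective of decoding a uniform message. The preprint arXiv:2612.30675 relates the absence of a non-signalling advantage to the absence of an advantage from block coding, for a given source and channel. □

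The factor 11 in (9) cannot be replaced by any number below 4.

**Example 1 (Failure of factors below 4).** Let $n\ge3$, $\Lambda\ge1$ and $d(t;a,b)=\min\{\Lambda(t-b),a-t\}$. With $a=\max x$ and $b=\min x$, put
$$
h_U(x)=n\Lambda(a-b)-\sum_id(x_i;a,b)=\sum_i\max\{\Lambda(a-x_i),\ (\Lambda-1)a-\Lambda b+x_i\}.
$$
The second expression shows that this is a value function.

Let $f$ have an image $I$ of size $p$. Let $C$ and $C\circ f$ have the envelopes $a,b$ and $a',b'$, and put $\eta=\sum_y(a_y-a'_y+b'_y-b_y)$. Then $\sum_ya_y\le p+\eta$. Each column $i\in I$ occurs in $C\circ f$ at least once, and the sum of its terms $d$ drops by at most $\Lambda\eta$. Further copies contribute nonnegative terms $d$. For $i\notin I$, the terms $d$ in $C$ sum to at most $\sum_ya_y-1$. Hence,
$$
V_U(C\circ f)-V_U(C)\le-n\Lambda\eta+p\Lambda\eta+(n-p)(p+\eta-1)\le(n-p)(p-1).
$$
By (1), $\Gamma(U)\le(n-1)^2/4$.

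Now put $\lambda=1/(\Lambda+1)$ and $\rho=1/(1+(n-2)\lambda)$, so that $2\le n\rho\le n$. Let the rows of $C$ be the cyclic shifts of $\rho(1,\lambda^{[n-2]},0)$. Let $\bar C$ have the rows $\theta e_1,\dots,\theta e_n$, $(1-\theta)e_1$ and $(1-\theta)(\mathbf 1-e_1)$, where $n\theta+2(1-\theta)=n\rho$. Both lower envelopes vanish, and both upper envelopes sum to $n\rho$. By Theorem 2, $C\trianglerighteq_E\bar C$. Therefore,
$$
\Gamma_E(U)\ge V_U(\bar C)-V_U(C)=n(n-2)\rho(1-\lambda).
$$
As $\Lambda\to\infty$, the ratio of the two bounds tends to $4n(n-2)/(n-1)^2$, which approaches 4 for large $n$. □

Finally, (9) compares an intractable quantity with a tractable one.

**Theorem 4.** *For rational data, computing $\Gamma(U)$ is NP-hard, whereas $\Gamma_E(U)$ is the value of a linear program of polynomial size. Thus, $\Gamma(U)$ can be approximated within the factor 11 in polynomial time.*

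**Proof:** *Step 1: the linear program.* For every triple $\tau=(s,i,j)$ of an action and two input letters, introduce rows $x^\tau,\bar x^\tau\in\mathbb R^n_+$. We maximize
$$
\sum_{\tau=(s,i,j)}\big((\bar x^\tau\Pi U)_s-h_U(x^\tau)\big)
$$
subject to
$$
\sum_\tau x^\tau=\sum_\tau\bar x^\tau=\mathbf 1,\qquad x^\tau_j\le\bar x^\tau_l\le x^\tau_i\quad\text{for all }\tau=(s,i,j)\text{ and all }l .
$$
With one auxiliary variable for each $h_U(x^\tau)$, this is a linear program. A feasible point consists of two channels which satisfy Definition 5 with the identity matrix. Hence, the optimal value is at most $\Gamma_E(U)$.

Conversely, let $C\trianglerighteq_E\bar C$ by means of $M$. Choose $\theta_{zl}\in[0,1]$ with $\bar c_{zl}=\theta_{zl}(Ma)_z+(1-\theta_{zl})(Mb)_z$, and put
$$
x^{zy}=M_{zy}c_y,\qquad\bar x^{zy}_l=M_{zy}\big(\theta_{zl}a_y+(1-\theta_{zl})b_y\big).
$$
Then $\sum_zx^{zy}=c_y$ and $\sum_y\bar x^{zy}=\bar c_z$. Label $(z,y)$ by a triple $(s,i,j)$ such that $s$ is optimal for $\bar c_z$, $c_{yi}=a_y$ and $c_{yj}=b_y$. Adding the rows with equal labels gives a feasible point. By sublinearity of $h_U$, its objective is at least $V_U(\bar C)-V_U(C)$.

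*Step 2: the supremum $\Gamma(U)$ is attained.* If $A$ is an optimal strategy for $C\circ f$, then $V_U((AC)\circ f)=V_U(C\circ f)$ and $V_U(AC)\le V_U(C)$. Thus, channels with $k$ outputs suffice. By (1) and compactness, $\Gamma(U)=V_U(C\circ f)-V_U(C)$ for some $C$ and $f$.

*Step 3: hardness.* It is NP-complete to decide whether a set $X$ of size $3r$, $r\ge2$, is covered by $r$ members of a given nonempty family of triples (Garey and Johnson, 1979). Take as input alphabet $X$ together with $r-1$ further letters. Let the columns of $\Pi U$ be the indicator vectors of the triples and the vectors
$$
\tfrac12e_i+\tfrac5{6r}\mathbf 1_X,\qquad i\in X .
$$
All columns are supported on $X$ and have the sum 3. The additional columns have entries below 1. With the mean $\mu_X$ over $X$, we have
$$
3\mu_X(x)\le\tfrac12\max_{i\in X}x_i+\tfrac52\mu_X(x)\le h_U(x)\le\sum_{i\in X}x_i .
$$
Hence, $3\le V_U\le3r$. The value 3 is attained exactly if the channel's columns indexed by $X$ coincide. The value $3r$ is attained exactly if the support of every row, restricted to $X$, lies in a triple of the family.

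Suppose $\Gamma(U)=3r-3$. By Step 2, there are $C$ and $f$ with $V_U(C)=3$ and $V_U(C\circ f)=3r$. Then $C$, and hence $C\circ f$, has at most $r$ distinct columns. Choose a positive entry in each distinct column of $C\circ f$. The supports of the corresponding rows cover $X$, so $r$ triples cover $X$.

Conversely, let $F_1,\dots,F_r$ be a cover. Let $C$ map $X$ to the output 1 and the further letters bijectively to the outputs $2,\dots,r$. Let $f$ send $F_j$ to a letter with output $j$. Then $V_U(C)=3$ and $V_U(C\circ f)=3r$, so $\Gamma(U)=3r-3$. □

**Remark 4 (Best constant).** By Theorem 3 and Example 1, the smallest constant valid in (9) for all alphabets and utilities lies between 4 and 11. We have not determined it. □
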